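\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\allowdisplaybreaks[1]
\title{Minimax Rates for Heavy-Tailed and Corrupted Gradients\\ with Exact Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
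\maketitle

\begin{abstract}
We ask how much exact function values help in stochastic convex optimization. The gradient noise has a finite central $p$-th moment for some $1<p\le2$, and a causal adversary may replace $q$ gradients. An algorithm in dimension $d$ makes $N$ calls, each for a stochastic gradient or an exact value. For $G$-Lipschitz composite objectives and $N\lesssim d^2/\log d$, we prove that the optimal statistical error is, up to logarithmic factors,
\[
R\,\min\Bigl\{1,\sqrt{d/N}\Bigr\}\,
\min\Bigl\{G,\ \sigma\Bigl(\frac1d+\frac{q+1}{N}\Bigr)^{(p-1)/p}\Bigr\}.
\]
Values therefore do not reduce the statistical error before about $d$ calls. After that, they restore the rate $N^{-1/2}$ for every $p>1$ and remove the error floor caused by corruption. The two oracles together can be polynomially better than either one alone. The upper bound holds for the last iterate of proximal SGD with linear decay, uses no clipping, and extends to smooth objectives. The lower bound holds for all randomized algorithms.
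\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the composite convex problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+r(x).
\end{equation}
If the gradient noise has only a $p$-th moment, the best error from $N$ stochastic gradients has order $N^{-a}$, where $a=(p-1)/p$ \citep{ny1983}. \citet{jiang2026} attain this order with the last iterate of clipped SGD. For smooth objectives, they also show that $q$ adversarial replacements cost $(q/N)^a$. A fixed fraction of replacements thus leaves an error that no amount of data removes.

The lower bounds of \citet{jiang2026} explicitly exclude an exact function-value oracle. Their instances are one-dimensional, and two values would solve them. Values alone are expensive in high dimension: they give error $GR\sqrt{d/N}$ \citep{shamir2017}, which is nearly optimal until $N$ approaches $d^2$ \citep{kerger2026,zhang2026}. This leaves a basic question. Do the slow heavy-tailed rate and the corruption floor persist when the algorithm can also evaluate its objective?

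We show that they persist for about $d$ calls and no longer. For $N\ge d$ and $q=0$, the noise contributes $\sigma R\,d^{1/p-1/2}/\sqrt N$. If a fraction $\varepsilon\ge1/d$ of the calls is corrupted, the floor $\sigma R\varepsilon^a$ is multiplied by $\sqrt{d/N}$. We first prove this for Lipschitz objectives, then treat smooth objectives and unknown noise parameters, and finally give the lower bounds. Table~\ref{tab:results} compares the rates.

\begin{table}[t]
\centering\small
\caption{Objective error after $N$ oracle calls, without logarithmic factors. We write $a=(p-1)/p$, $\kappa=\min\{1,d/N\}$, and $\theta=1/d+(q+1)/N$. The last row assumes $N\lesssim d^2/\log d$.}\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Oracle & Setting & Objective error\\
\midrule
Gradients & Lipschitz, $q=0$ \citep{jiang2026} & $GR/\sqrt N+\sigma RN^{-a}$\\[2pt]
Gradients & Smooth \citep{jiang2026} & $LR^2(q+1)/N+\sigma R((q+1)/N)^a$\\[2pt]
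Values & Lipschitz \citep{shamir2017} & $GR\sqrt\kappa$\\
\midrule
Both & Lipschitz, Theorem~\ref{thm:main} & $GR/\sqrt N+R\sqrt\kappa\min\{G,\sigma\theta^a\}$\\[2pt]
Both & Smooth, Theorem~\ref{thm:smooth} & $LR^2/N+\sigma R\sqrt\kappa\,\theta^a$\\[2pt]
Both & Lipschitz lower bound, Theorem~\ref{thm:lower} & $R\sqrt\kappa\min\{G,\sigma\theta^a\}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Loss values have been used to screen unreliable gradients \citep{xie2019}, and finite differences have been combined with surrogate gradients \citep{mahes2019}. Our estimator is a randomized telescoping sum \citep{rhee2015}; see \citet{asi2021} and \citet{paing2026} for multilevel estimators in convex optimization. Taking differences at a randomly perturbed point follows \citet{lee2018}. The last-iterate argument is due to \citet{zamani2025} and \citet{liu2024}, and we use it in the form given by \citet{jiang2026}. For the lower bound, the random maximum of linear functions and the idea of tracking a posterior mean come from the value-only bound of \citet{zhang2026}, which is restated by \citet[Proposition~K.6]{dorn2026}. We prove a version that lets the algorithm uncover entire linear pieces, and combine it with the classical rare-sample oracle. To our knowledge, neither the upper nor the lower bound for the combined oracle was known.

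\section{Theoretical guarantee}\label{sec:main}
We work under the following conditions.

\begin{assumption}\label{ass:convex}
Both $f:\R^d\to\R$ and $r:\R^d\to\R\cup\{+\infty\}$ are convex, and $r$ is proper and closed. The algorithm knows $r$ and its proximal map. It is given $R>0$ and a point $x_1\in\dom r$ within distance $R$ of a minimizer $x^\star$ of $F$. We write $F^\star=F(x^\star)$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
In each call, the algorithm selects $y\in\R^d$ and asks for a value or a gradient. A value call returns $f(y)$. A gradient call generates a latent vector $g$ with
\[
h:=\E[g\mid\text{past}]\in\partial f(y),\qquad
\E[\norm{g-h}^p\mid\text{past}]\le\sigma^p,
\]
where $1<p\le2$ and $\sigma>0$. An adversary sees the past and $g$, and either passes $g$ on or substitutes any vector. It makes at most $q$ substitutions in total. The past contains all earlier latent vectors, substitutions, and random draws of the algorithm. New draws of the algorithm are independent of the past.
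\end{assumption}

\begin{assumption}\label{ass:lip}
The function $f$ is $G$-Lipschitz on $\R^d$ for a given $G>0$.
\end{assumption}

\noindent Throughout, $c$ and $C$ are positive absolute constants. For a budget of $N$ calls, put
\begin{equation}\label{eq:phi}
a=\frac{p-1}p,\qquad \kappa=\min\Bigl\{1,\frac dN\Bigr\},\qquad
\theta=\frac1d+\frac{q+1}N,\qquad
\Phi=R\sqrt\kappa\,\min\{G,\sigma\theta^a\}.
\end{equation}
Values enter the method only through the finite differences
\[
\partial_\tau f(y;\zeta)=\frac{f(y+\tau\zeta)-f(y)}{\tau}.
\]
The method has levels $j=0,\ldots,J+1$. For $j\le J$, level $j$ has batch size $w_j=4^j$ and tolerance $\lambda_j=2^{J-j}\lambda$. Algorithm~\ref{alg:certify} draws batch means until one of them agrees with random finite differences to this tolerance. Algorithm~\ref{alg:sgd} reaches level $j$ with probability $1/w_j$ and adds up the weighted corrections.

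\begin{algorithm}[t]
\caption{\textsc{Certify}$(y,j)$}\label{alg:certify}
\begin{algorithmic}[1]
\State If $\lambda_j\ge G$, \Return $0$
\Loop
\State Query $m$ batches of $w_j$ gradients at $y$, and let $\bar g_1,\ldots,\bar g_m$ be their means
\State Draw independent $\zeta_1,\ldots,\zeta_m\sim\mathcal N(0,I_d)$ and compute each $\partial_\tau f(y;\zeta_l)$
\State If some $\bar g_i$ has $\frac1m\sum_{l=1}^m\bigl(\partial_\tau f(y;\zeta_l)-\ip{\bar g_i}{\zeta_l}\bigr)^2\le\lambda_j^2/9$, \Return the first such $\bar g_i$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Value-corrected SGD with linear decay}\label{alg:sgd}
\begin{algorithmic}[1]
\Require Initial point $x_1$ and budget $N$; stop at the current iterate if a call would exceed $N$
\State Set $w_{J+1}=d$ if $T\ge d\ell$, and $w_{J+1}=w_J$ otherwise
\For{$t=1,\ldots,T$}
\State Draw $y_t$ uniformly from $x_t+[-s,s]^d$, and set $\widehat g_t=c_{t,0}=\textsc{Certify}(y_t,0)$
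\For{$j=1,\ldots,J+1$}
\State Toss a new coin with success probability $w_{j-1}/w_j$; on failure, leave this loop
\State If $j\le J$, set $c_{t,j}=\textsc{Certify}(y_t,j)$
\State If $j=J+1$ and $T\ge d\ell$, let $c_{t,j}$ list $\partial_\tau f(y_t;\cdot)$ along the $d$ coordinate vectors
\State If $j=J+1$ and $T<d\ell$, set $c_{t,j}=c_{t,J}$
\State Add $w_j(c_{t,j}-c_{t,j-1})$ to $\widehat g_t$
\EndFor
\State Set $\eta_t=\eta(T-t+1)/T$ and $x_{t+1}=\prox_{\eta_tr}(x_t-\eta_t\widehat g_t)$
\EndFor
\State \Return $x_{T+1}$
\end{algorithmic}
\end{algorithm}

The order of the random draws matters. The test directions are drawn after the batches, so the adversary can delay acceptance but is unlikely to get a poor estimate accepted. Each coin is tossed after the estimate that it may correct. The errors of levels $0,\ldots,J$ then form a martingale, whatever the noise and the adversary do.

\begin{theorem}\label{thm:main}
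Suppose Assumptions~\ref{ass:convex}--\ref{ass:lip} hold. Let $\delta\in(0,1)$ and $\ell=\log(16N/\delta)$, and assume $N\ge\max\{400\ell^3,12(q+1)\}$. Set $m=\lceil8\ell\rceil$ and $T=\lfloor N/(20m\ell)\rfloor$. Let $n=4^J$ be the largest power of four with
\begin{equation}\label{eq:n}
n\le\min\Bigl\{d,\ \frac T\ell,\ \frac N{12(q+1)}\Bigr\},
\end{equation}
and choose
\begin{equation}\label{eq:parameters}
\begin{gathered}
\lambda=\min\{G,64\sigma n^{-a}\},\qquad
B=\lambda\sqrt{\ell T\min\{T,d\ell\}},\qquad H=G\sqrt T+B,\\
\eta=\frac R{128H},\qquad s=\frac{\eta G}{T\sqrt d},\qquad
\tau=\frac{\delta\eta\lambda}{200N^4d^2}.
\end{gathered}
\end{equation}
With probability at least $1-\delta$, Algorithm~\ref{alg:sgd} completes its $T$ iterations within $N$ calls, and
\begin{equation}\label{eq:main}
F(x_{T+1})-F^\star\le\frac{256RH}T\le C\ell\,\frac{GR}{\sqrt N}+C\ell^2\,\Phi.
\end{equation}
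\end{theorem}

For example, take $G=\sigma=R=1$, $p=3/2$, $q=0$, and $N=d^{3/2}$. Up to logarithms, the optimal error is $d^{-1/2}$ from gradients and $d^{-1/4}$ from values, while \eqref{eq:main} gives $d^{-7/12}$. With $q=\varepsilon N$, $\varepsilon\ge1/d$, and $N\ge d$, the error $\varepsilon^a\sqrt{d/N}$ is the product of the two single-oracle errors.

Infinite precision is not needed. The proof is unchanged if each value has an error of at most $\tau\lambda/(48N)$, which is inverse polynomial in the parameters. With $\lambda=G$ and $J=0$, the method makes no gradient calls and gives the value-only rate for every $q$.

\section{Smooth objectives and unknown parameters}\label{sec:extensions}
\subsection{Smooth composite objectives}
The same estimator applies under the following alternative to Assumption~\ref{ass:lip}.

\begin{assumption}\label{ass:smooth}
The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz for a given $L>0$.
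\end{assumption}

\begin{theorem}\label{thm:smooth}
Suppose Assumptions~\ref{ass:convex}, \ref{ass:oracle}, and \ref{ass:smooth} hold. Keep the conditions and parameters of Theorem~\ref{thm:main}, except that
\[
\lambda=64\sigma n^{-a},\qquad H=LR+B,\qquad s=0,
\]
and omit the first line of Algorithm~\ref{alg:certify}. With probability at least $1-\delta$, the method finishes within $N$ calls and
\begin{equation}\label{eq:smooth}
F(x_{T+1})-F^\star\le\frac{256RH}T
\le C\ell^2\Bigl(\frac{LR^2}N+\sigma R\sqrt\kappa\,\theta^a\Bigr).
\end{equation}
\end{theorem}

The smoothness term in \eqref{eq:smooth} does not depend on $q$. Both terms vanish as $N$ grows, even when $q$ is proportional to $N$.

\subsection{Unknown noise and corruption levels}
The parameters $p,\sigma,q$ affect the method only through $J$ and $\lambda$. Exact values let us compare the outputs for different choices.

\begin{corollary}\label{cor:adaptive}
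Suppose Assumptions~\ref{ass:convex}--\ref{ass:lip} hold, and let $\ell=\log(16N/\delta)$. There is an algorithm that is not given $p$, $\sigma$, or $q$, makes at most $N$ calls, and has the following guarantee. If $N\ge2\ell^2\max\{400\ell^3,12(q+1)\}$, its output satisfies
\[
F(\widehat x)-F^\star\le C\ell^4\bigl(GR/\sqrt N+\Phi\bigr)
\]
with probability at least $1-\delta$.
\end{corollary}

\section{Statistical lower bounds}\label{sec:lower}
The bounds in this section cover adaptive randomized algorithms that compute with exact real numbers and query anywhere in $\R^d$. They remain valid if every call returns both a value and a gradient.

\begin{theorem}[Lipschitz objectives]\label{thm:lower}
Let $G,R,\sigma>0$, $1<p\le2$, $0\le q\le N$, and $1\le N\le cd^2/\log(ed)$. Given any algorithm with at most $N$ calls, one can choose an instance and an adversary satisfying Assumptions~\ref{ass:convex}--\ref{ass:lip}, with $r$ the indicator of a ball, for which
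\[
\Prob\Bigl\{F(\widehat x)-F^\star\ge\frac{c\,\Phi}{\sqrt{\log(e/\kappa)}}\Bigr\}\ge\frac12.
\]
If $N\le cd$, the statement also holds with the threshold $cGR/\sqrt N$.
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $N\le cd^2/\log(ed)$ satisfy the condition of Theorem~\ref{thm:main} with $\delta=1/3$. Suppose that $G\le\sigma d^{1/p-1/2}$ or $N\le cd$. Under Assumptions~\ref{ass:convex}--\ref{ass:lip}, the smallest error that can be guaranteed with probability $2/3$ is $GR/\sqrt N+\Phi$, up to factors polylogarithmic in $N$.
\end{corollary}

The corollary includes the standard case $G=\sigma$. For $p=2$ and $q=0$, it then says that exact values improve on SGD by at most logarithmic factors until $N$ is nearly $d^2$. This applies in particular to line searches and other value-based step-size rules. The range of $N$ is sharp up to logarithms, because $d^2\operatorname{polylog}(dGR/\epsilon)$ values suffice for error $\epsilon$ on a ball \citep{protasov1996}.

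\begin{proposition}[Smooth objectives]\label{prop:smoothlower}
Let $L,R,\sigma>0$, $1<p\le2$, $0\le q\le N$, and $1\le N\le cd$. Given any algorithm with at most $N$ calls, one can choose an instance with $r=0$ and an adversary satisfying Assumptions~\ref{ass:convex}, \ref{ass:oracle}, and \ref{ass:smooth}, for which
\[
\Prob\Bigl\{f(\widehat x)-f(x^\star)\ge cR\min\Bigl\{LR,\ \sigma\Bigl(\frac{q+1}N\Bigr)^a\Bigr\}\Bigr\}\ge\frac12.
\]
\end{proposition}

The transition near $N=d$ therefore occurs for smooth objectives too. We do not prove that \eqref{eq:smooth} is optimal for $N\gg d$. We also leave open the exact logarithmic factors, and the best replacement for the optimization term $GR/\sqrt N$ when both $N\gg d$ and $G\gg\sigma d^{1/p-1/2}$.

\clearpage
\appendix
\section{Useful lemmas}\label{app:tools}
\subsection{Standard inequalities}
We use four known facts.
\begin{itemize}
\item[(F1)] If $\varepsilon_1,\ldots,\varepsilon_b\in\R^d$ are martingale differences with conditional $p$-th moments at most $\sigma^p$, then $\E\norm{\sum_i\varepsilon_i}^p\le2b\sigma^p$. This follows by induction from the inequality $\norm{u+z}^p\le\norm u^p+p\norm u^{p-2}\ip uz+2^{2-p}\norm z^p$ \citep{rodomanov2020}.
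\item[(F2)] The Chernoff bound $(ze^{1-z})^{b/2}$ dominates $\Prob\{\chi_b^2\le zb\}$ for $z<1$, and $\Prob\{\chi_b^2\ge zb\}$ for $z>1$.
\item[(F3)] Let a real martingale start at zero and have increments bounded by $b$ in absolute value. The probability that it reaches $z>0$ while its predictable quadratic variation is at most $V$ is at most $\exp(-z^2/(2V+2bz/3))$ \citep{freedman1975}.
\item[(F4)] Integrating a log-concave function over some of its variables gives a log-concave function of the others \citep{prekopa1973}.
\end{itemize}

\subsection{A pathwise bound for the last iterate}
The next lemma is essentially Lemmas~2, 4, and~5 of \citet{jiang2026}, with a perturbed query point. We include a short proof.

\begin{lemma}\label{lem:last}
Under Assumption~\ref{ass:convex}, let $x_{t+1}=\prox_{\eta_tr}(x_t-\eta_t(h_t+e_t))$, where $\eta_t=\eta(T-t+1)/T$, $h_t\in\partial f(y_t)$, and $e_t$ is arbitrary. Assume one of the following:
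\begin{itemize}
\item[(i)] $f$ is $G$-Lipschitz and $\norm{y_t-x_t}\le\eta_tG$; in this case put $G_0=G$.
\item[(ii)] $f$ is $L$-smooth, $y_t=x_t$, and $\eta\le1/(2L)$; in this case put $G_0=0$.
\end{itemize}
Then there are numbers $P_0,\ldots,P_T\ge0$ and vectors $A_t$, with $A_t$ a function of $x_1,\ldots,x_t$, such that $P_0\le R^2/T^2$, $\norm{A_t}\le2\eta\sqrt{P_{t-1}}/T$, and, for $1\le i\le T$,
\begin{equation}\label{eq:last}
P_i+\ind_{\{i=T\}}\frac\eta T\bigl(F(x_{T+1})-F^\star\bigr)
\le P_0+\frac{2\eta^2}{T^2}\sum_{t=1}^i(\norm{e_t}^2+6G_0^2)+\sum_{t=1}^i\ip{e_t}{A_t}.
\end{equation}
\end{lemma}
\begin{proof}
Write $D(u,x)=\norm{u-x}^2/2$ and $b_t=\norm{x_{t+1}-x_t}$. For $u\in\dom r$, optimality of the proximal step gives
\[
\eta_t\bigl(r(x_{t+1})-r(u)+\ip{h_t+e_t}{x_{t+1}-u}\bigr)\le D(u,x_t)-D(u,x_{t+1})-b_t^2/2.
\]
By convexity,
\[
f(x_{t+1})-f(u)-\ip{h_t}{x_{t+1}-u}\le f(x_{t+1})-f(y_t)-\ip{h_t}{x_{t+1}-y_t}.
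\]
The right side is at most $2Gb_t+2\eta_tG^2$ in case (i), and at most $Lb_t^2/2$ in case (ii). Combine these bounds, use $\ip{e_t}{x_t-x_{t+1}}\le\norm{e_t}b_t$, and maximize over $b_t$. In both cases,
\begin{equation}\label{eq:onestep}
\eta_t(F(x_{t+1})-F(u))\le D(u,x_t)-D(u,x_{t+1})+\eta_t\ip{e_t}{u-x_t}+\eta_t^2(\norm{e_t}^2+6G_0^2).
\end{equation}

Let $S_t=\sum_{j=t}^T\eta_j$, $v_t=\eta_T/S_t=2/((T-t+1)(T-t+2))$, and $v_0=v_1$. These weights are nondecreasing, $v_T=1$, and $\eta_t^2v_t\le2\eta^2/T^2$. Define
\[
\begin{gathered}
z_0=x^\star,\qquad v_tz_t=v_{t-1}z_{t-1}+(v_t-v_{t-1})x_t,\\
P_t=v_tD(z_t,x_{t+1}),\qquad A_t=\eta_tv_{t-1}(z_{t-1}-x_t).
\end{gathered}
\]
Then $P_0\le R^2/T^2$ and $\norm{A_t}^2=2\eta_t^2v_{t-1}P_{t-1}\le4\eta^2P_{t-1}/T^2$. The identity $v_t(z_t-x_t)=v_{t-1}(z_{t-1}-x_t)$ gives $v_tD(z_t,x_t)\le P_{t-1}$.

Put $\Delta_t=F(x_t)-F^\star\ge0$ and $E_t=\sum_{j=1}^t(v_j-v_{j-1})\Delta_j$. Convexity gives $v_t(F(z_t)-F^\star)\le E_t$. Multiplying \eqref{eq:onestep} at $u=z_t$ by $v_t$ therefore yields
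\[
P_t+\eta_tv_t\Delta_{t+1}-\eta_tE_t\le P_{t-1}+\ip{e_t}{A_t}+\frac{2\eta^2}{T^2}(\norm{e_t}^2+6G_0^2).
\]
For $t<T$, we have $S_{t+1}(v_{t+1}-v_t)=\eta_tv_t$, and hence $\eta_tv_t\Delta_{t+1}-\eta_tE_t=S_{t+1}E_{t+1}-S_tE_t$. Since $E_1=0$,
\[
\sum_{t=1}^i(\eta_tv_t\Delta_{t+1}-\eta_tE_t)=\eta_iv_i\Delta_{i+1}+(S_i-\eta_i)E_i\ge\eta_iv_i\Delta_{i+1}.
\]
Summing over $t\le i$ and using $\eta_Tv_T=\eta/T$ proves \eqref{eq:last}.
\end{proof}

\subsection{The effect of one exact value on a posterior mean}
Call a law on $\R^d$ \emph{admissible} if it is a point mass, or if it has density proportional to $e^{-\norm z^2/2}$ on a bounded convex set $K$, with respect to Lebesgue measure on the affine hull of $K$. Admissibility is preserved by conditioning on an open or closed half-space of positive probability. It is also preserved, almost surely, by conditioning on the value of a linear function.

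\begin{lemma}\label{lem:slice}
Let $X$ have an admissible law. Then $\operatorname{Cov}(X)\preceq I_d$. For $x\in\R^d$, the variables $Y=\ip Xx$ and $\xi(Y)=\E[X\mid Y]-\E X$ satisfy
\[
\E\exp\bigl(\norm{\xi(Y)}^2/8\bigr)\le4.
\]
\end{lemma}
\begin{proof}
The claims are clear for a point mass. Otherwise, (F4) shows that $w\mapsto\int_Ke^{-\norm{z-w}^2/2}\,dz$ is log-concave. Thus $\log\E e^{\ip wX}-\norm w^2/2$ is concave and lies below its tangent at zero:
\begin{equation}\label{eq:subgaussian}
\E e^{\ip w{X-\E X}}\le e^{\norm w^2/2},\qquad w\in\R^d.
\end{equation}
Expanding at $w=0$ gives the covariance bound.

If $Y$ is constant, then $\xi(Y)=0$. Otherwise, $Y$ has a bounded log-concave density $\varphi$ with bounded support, so its entropy $\mathsf h=-\E\log\varphi(Y)$ is finite. Define
\[
\varphi_w(y)=\varphi(y)\,\E\bigl[e^{\ip w{X-\E X}}\mid Y=y\bigr].
\]
This function is log-concave in $y$ by (F4), and its integral is at most $e^{\norm w^2/2}$ by \eq&#8203;ref{eq:subgaussian}. Jensen's inequality gives $\varphi_w(y)\ge\varphi(y)e^{\ip w{\xi(y)}}$. For each $y$ with $\varphi(y)>0$, it follows that
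\begin{align}
e^{\norm w^2/2}
&\ge\frac12\int\varphi_w\Bigl(\frac{y+y'}2\Bigr)dy'
\ge\frac12\int\sqrt{\varphi_w(y)\varphi_w(y')}\,dy'\notag\\
&\ge\frac12\sqrt{\varphi(y)}\,e^{\ip w{\xi(y)}/2}\int\sqrt{\varphi(y')}\,e^{\ip w{\xi(y')}/2}\,dy'.\label{eq:midpoint}
\end{align}
The last integral equals $\E\exp\bigl((-\log\varphi(Y)+\ip w{\xi(Y)})/2\bigr)$. It is at least $e^{\mathsf h/2}$ by Jensen's inequality, because $\E\xi(Y)=0$. Taking $w=\xi(y)/2$ gives
\[
e^{\norm{\xi(y)}^2/8}\le2e^{-\mathsf h/2}\varphi(y)^{-1/2},
\qquad\text{so}\qquad
\E e^{\norm{\xi(Y)}^2/8}\le2e^{-\mathsf h/2}\int\sqrt\varphi.
\]
Finally, \eqref{eq:midpoint} with $w=0$ says that $\int\sqrt\varphi\le2\varphi(y)^{-1/2}$. Taking logarithms and averaging over $y\sim\varphi$ gives $\int\sqrt\varphi\le2e^{\mathsf h/2}$.
\end{proof}

Observing a maximum constrains all $k$ of its arguments. The next lemma shows that the posterior mean of their sum nevertheless moves by only $O(\sqrt{\log(8k)})$.

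\begin{lemma}\label{lem:max}
Let $X_1,\ldots,X_k$ be independent with admissible laws, and let $Y_i=\ip{X_i}x$ for a fixed $x$. Let $O=\max_i(Y_i,i)$ in lexicographic order. Given $O$, the vectors $X_i$ are almost surely independent with admissible laws. Moreover,
\[
\E\Bigl\lVert\,\E\Bigl[\sum_iX_i\Bigm|O\Bigr]-\E\sum_iX_i\,\Bigr\rVert^2\le800\log(8k).
\]
\end{lemma}
\begin{proof}
The observation $O=(y,i)$ means that $Y_i=y$ and $(Y_j,j)<(y,i)$ for each $j\ne i$. By Fubini's theorem, the conditional law is the product of the law of $X_i$ given $Y_i=y$ and the laws of the other $X_j$ restricted to half-spaces. This proves the first claim.

Put $\xi_i=\E[X_i\mid Y_i]-\E X_i$. The vector to be bounded is $\psi=\E[\sum_i\xi_i\mid O]$. Let $(Y_i',\xi_i')_{i\le k}$ be an independent copy of $(Y_i,\xi_i)_{i\le k}$. Let $\mathcal L_i$ be the event that both $(Y_i,i)$ and $(Y_i',i)$ are below $\max_{j\ne i}(Y_j,j)$; it is empty if $k=1$.

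Exchanging $Y_i$ and $Y_i'$ preserves the joint law and the event $\mathcal L_i$. On $\mathcal L_i$, it preserves $\psi$ and reverses the sign of $\xi_i-\xi_i'$. Hence $\E[\ip{\xi_i-\xi_i'}\psi\ind_{\mathcal L_i}]=0$. Also $\E\ip{\xi_i'}\psi=0$, so
\[
\E\norm\psi^2=\sum_i\E\ip{\xi_i}\psi
=\sum_i\E\bigl[\ip{\xi_i-\xi_i'}\psi\ind_{\mathcal L_i^c}\bigr]
\le2\,\E\bigl[\norm\psi\,\Xi\,Q\bigr],
\]
where $\Xi=\max_i\max\{\norm{\xi_i},\norm{\xi_i'}\}$ and $Q=\sum_i\ind_{\mathcal L_i^c}$. Two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:psi}
\E\norm\psi^2\le4\sqrt{\E\Xi^4}\sqrt{\E Q^4}.
\end{equation}

Lemma~\ref{lem:slice} and a union bound give $\Prob\{\Xi^2>8z\}\le8ke^{-z}$. Thus $\Xi^2/8$ is stochastically dominated by $\log(8k)$ plus a standard exponential variable, and
\[
\sqrt{\E\Xi^4}\le8\bigl(\log(8k)+\sqrt2\bigr)\le16\log(8k).
\]

If $i$ is not the maximizing index, $\mathcal L_i^c$ implies $(Y_i',i)>O$. Sort the indices by decreasing $(\max\{Y_i,Y_i'\},i)$. Those with $(Y_i',i)>O$ form an initial segment, and all of them have $Y_i'>Y_i$. So $Q\ge b+1$ requires $Y_i'>Y_i$ for the first $b$ indices. Given the unordered pairs $\{Y_i,Y_i'\}$, the sorting is fixed, and this event has probability at most $2^{-b}$. Therefore $\E Q^4\le\sum_{b\ge1}b^42^{-b}=150$. Substitution in \eqref{eq:psi} finishes the proof, since $64\sqrt{150}<800$.
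\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:smooth}}\label{app:upper}
We prove the two theorems together. Since $m\le9\ell$ and $N\ge400\ell^3$,
\begin{equation}\label{eq:T}
T\ge\frac N{360\ell^2}\ge\ell.
\end{equation}
Thus $n=1$ satisfies \eqref{eq:n}. Also $J+1\le\ell$, because $4^J\le N$. Write $\bar w=w_{J+1}$. For either choice of $\bar w$,
\begin{equation}\label{eq:wbar}
n\le\bar w\le\min\{d,T/\ell\},\qquad
T\ell\,\bar w\lambda^2\le\frac{B^2}\ell,\qquad \bar w\lambda\le\frac B\ell.
\end{equation}
The function $f$ is almost surely differentiable at $y_t$, and we put $h_t=\nabla f(y_t)$. Every latent gradient in iteration $t$ then has conditional mean $h_t$.

\subsection{Finite differences and certified estimates}
Let $\omega=\lambda/(12N)$. For the analysis, give each iteration its own list of $N$ independent Gaussian directions. An entry joins the past only when it is used. The list for iteration $t$ is independent of $x_t$ and $y_t$.

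For a fixed direction $\zeta$, convexity gives, almost surely,
\[
0\le\partial_\tau f(y_t;\zeta)-\ip{h_t}\zeta\le\ip{\nabla f(y_t+\tau\zeta)-\nabla f(y_t)}\zeta.
\]
In the Lipschitz case, the laws of $y_t$ and $y_t+\tau\zeta$ given $x_t$ have total variation distance at most $\tau\norm\zeta_1/(2s)$. The right side thus has mean at most
\[
2G\norm\zeta\cdot\frac{\tau\sqrt d\,\norm\zeta}{2s}=\frac{\tau Td}\eta\norm\zeta^2.
\]
In the smooth case, it is at most $L\tau\norm\zeta^2$, which obeys the same bound.

Apply Markov's inequality to all listed directions, and also to the coordinate vectors if $T\ge d\ell$. There are at most $2N^2$ pairs of an iteration and a direction, and each direction has $\E\norm\zeta^2\le d$. Hence every finite difference used is within $\omega/2$ of the corresponding $\ip{h_t}\zeta$, except with probability
\begin{equation}\label{eq:fail1}
2N^2\cdot\frac{\tau Nd^2/\eta}{\omega/2}\le\frac\delta4.
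\end{equation}
Below we use only accuracy $\omega$, which leaves room for value errors of size $\tau\omega/4$.

Call one pass through the loop of Algorithm~\ref{alg:certify} a \emph{round}. A round at level $j$ occurs only if $\lambda\ge64\sigma n^{-a}$. Since $a\le1/2$, we then have $\lambda_j\ge64\sigma w_j^{-a}$. By (F1) and Markov's inequality, a batch mean of latent gradients is farther than $\lambda_j/8$ from $h_t$ with conditional probability at most $2\cdot8^{-p}\le1/4$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-m/8}\ge1-e^{-\ell}$,
\begin{equation}\label{eq:batches}
\text{at least $m/2$ latent batch means lie within $\lambda_j/8$ of $h_t$.}
\end{equation}

The directions of the round are independent of its observed batch means. By (F2), with probability at least $1-2me^{-m/4}\ge1-e^{-\ell}$,
\begin{equation}\label{eq:sketch}
\frac12\norm{\bar g_i-h_t}\le\Bigl(\frac1m\sum_{l=1}^m\ip{\bar g_i-h_t}{\zeta_l}^2\Bigr)^{1/2}\le2\norm{\bar g_i-h_t},\qquad1\le i\le m.
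\end{equation}
The budget allows at most $N$ rounds. So \eqref{eq:batches} and \eqref{eq:sketch} hold in all completed rounds, except with probability $2Ne^{-\ell}=\delta/8$.

On these events, the square root of the test statistic is within $\omega\le\lambda_j/12$ of the middle term of \eqref{eq:sketch}. An accepted mean therefore has error at most $2(\lambda_j/3+\lambda_j/12)<\lambda_j$. The first line of Algorithm~\ref{alg:certify} also meets this tolerance, since $\norm{h_t}\le G$. Thus every returned estimate satisfies
\begin{equation}\label{eq:certified}
\norm{c_{t,j}-h_t}\le\lambda_j,\qquad0\le j\le J.
\end{equation}
Conversely, a mean with error at most $\lambda_j/8$ passes, because $2\lambda_j/8+\lambda_j/12=\lambda_j/3$. By \eqref{eq:batches}, a round can fail only if the adversary alters at least $m/2$ of its batches. At most $2q/m$ rounds fail in the whole run.

\subsection{The number of oracle calls}
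Assign $J+1$ independent coins to each of the $T$ iterations, including coins that are never used. Let $W_{t,j}=w_j$ if the first $j$ coins of iteration $t$ succeed, and $W_{t,j}=0$ otherwise. In particular, $W_{t,0}=1$. The count $Z_j=\sum_tW_{t,j}/w_j$ is binomial with mean $\mu_j=T/w_j\ge\ell$. Hence $\Prob\{Z_j>3\mu_j\}\le e^{(e-1)\mu_j-3\mu_j}\le e^{-\ell}$. Except with probability $(J+2)e^{-\ell}\le\delta/16$,
\begin{equation}\label{eq:counts}
w_jZ_j=\sum_{t=1}^TW_{t,j}\le3T,\qquad0\le j\le J+1.
\end{equation}
Let $\mathcal E$ be the intersection of this event with the events of the previous subsection. Then $\Prob(\mathcal E^c)\le7\delta/16$.

A round at level $j$ costs at most $mw_j+2m\le3mw_j$ calls. Each use of \textsc{Certify} has at most one round that is not a completed failure. The last level costs at most $2\bar w$ calls. On $\mathcal E$, the full cost of all rounds and last-level computations that are started is therefore at most
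\[
\sum_{j=0}^J3mw_jZ_j+2\bar wZ_{J+1}+\frac{2q}m\cdot3mn
\le9m\ell T+6T+6qn\le\frac N2+\frac N2.
\]
So the budget never interrupts the algorithm on $\mathcal E$.

\subsection{Bounds for the error sums}
Let $e_t=\widehat g_t-h_t$, and set $c_{t,j}=h_t$ for levels that are not reached. Summation by parts gives
\begin{equation}\label{eq:decomposition}
e_t=\sum_{j=0}^J(W_{t,j}-W_{t,j+1})(c_{t,j}-h_t)+\beta_t,\qquad
\beta_t=W_{t,J+1}(c_{t,J+1}-h_t).
\end{equation}
On $\mathcal E$, the error $\norm{c_{t,J+1}-h_t}$ is at most $\lambda$ if $T<d\ell$, and at most $\sqrt d\,\omega$ otherwise. In both cases it is at most $\min\{\lambda,B/T\}$. By \eqref{eq:counts},
\begin{equation}\label{eq:bias}
\sum_{t=1}^T\norm{\beta_t}\le3B.
\end{equation}

The products $w_j\lambda_j$ double with $j$, and $\lambda_{j-1}=2\lambda_j$. Thus \eqref{eq:certified} and \eqref{eq:decomposition} give
\[
\norm{e_t}\le3\sum_{j=0}^JW_{t,j}\lambda_j+2W_{t,J+1}\lambda
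\le6\max_{j\le J}W_{t,j}\lambda_j+2W_{t,J+1}\lambda.
\]
We have $\sum_tW_{t,j}^2\le3Tw_j$, and $w_j\lambda_j^2=n\lambda^2$ for $j\le J$. Together with \eqref{eq:wbar}, these imply that on $\mathcal E$,
\begin{equation}\label{eq:squares}
\sum_{t=1}^T\norm{e_t}^2\le3T\bigl(72(J+1)n+8\bar w\bigr)\lambda^2\le240\,T\ell\,\bar w\lambda^2\le240B^2.
\end{equation}

Take $A_t$ and $P_t$ from Lemma~\ref{lem:last}. Its hypotheses hold: $\norm{y_t-x_t}\le s\sqrt d=\eta_TG$ in the Lipschitz case, and $\eta\le1/(128L)$ in the smooth case. Put $\alpha=4\eta R/T^2$. For $0\le j\le J$, define
\[
U_{t,j}=(W_{t,j}-W_{t,j+1})\ip{c_{t,j}-h_t}{A_t}\,
\ind_{\{\norm{c_{t,j}-h_t}\le\lambda_j,\ \norm{A_t}\le\alpha\}},
\]
with $U_{t,j}=0$ if the algorithm has stopped before coin $j+1$ of iteration $t$.

Condition on the past just before that coin. Every quantity in $U_{t,j}$ except $W_{t,j+1}$ is then known. The variable $W_{t,j+1}$ has conditional mean $W_{t,j}$ and conditional variance at most $W_{t,j}w_{j+1}$. The $U_{t,j}$, in lexicographic order, are therefore martingale differences.

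For $j\le J$, we have $w_{j+1}\lambda_j\le2\bar w\lambda$ and $w_{j+1}\lambda_j^2\le4\bar w\lambda^2$. By \eqref{eq:wbar}, $|U_{t,j}|\le2\alpha B/\ell$ always. On $\mathcal E$, the predictable quadratic variation is at most
\[
\alpha^2\sum_{j=0}^Jw_{j+1}\lambda_j^2\sum_{t=1}^TW_{t,j}\le12\alpha^2T\ell\,\bar w\lambda^2\le\frac{12\alpha^2B^2}\ell.
\]
By (F3), the probability that $\mathcal E$ holds and some partial sum exceeds $7\alpha B$ is at most
\[
\exp\Bigl(-\frac{49\ell}{24+28/3}\Bigr)\le e^{-\ell}\le\frac\delta{16}.
\]
Let $\mathcal E'$ be $\mathcal E$ with this event removed. Then $\Prob(\mathcal E')\ge1-\delta$.

\subsection{The last iterate}
Work on $\mathcal E'$. Suppose that $P_0,\ldots,P_{i-1}\le4R^2/T^2$, as is true for $i=1$. Then $\norm{A_t}\le\alpha$ for $t\le i$, so all indicators in the corresponding $U_{t,j}$ equal one. By \eqref{eq:decomposition} and \eqref{eq:bias},
\[
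\sum_{t=1}^i\ip{e_t}{A_t}\le7\alpha B+3\alpha B\le10\alpha H=\frac{40R^2}{128T^2}.
\]
Insert this bound and \eqref{eq:squares} into \eqref{eq:last}, and use $G_0^2T\le H^2$:
\[
P_i+\ind_{\{i=T\}}\frac\eta T\bigl(F(x_{T+1})-F^\star\bigr)
\le\Bigl(1+\frac{492}{128^2}+\frac{40}{128}\Bigr)\frac{R^2}{T^2}\le\frac{2R^2}{T^2}.
\]
By induction, this holds for every $i\le T$. The case $i=T$ gives
\begin{equation}\label{eq:general}
F(x_{T+1})-F^\star\le\frac{2R^2}{\eta T}=\frac{256RH}T.
\end{equation}

It remains to bound $B/T$. In the smooth case, read $G=\infty$ in the following minima. Maximality of $n$, \eqref{eq:T}, and the inequality $1/N\le\kappa\theta$ give
\[
\frac1n\le C\Bigl(\theta+\frac{\ell^3}N\Bigr)\le C\theta(1+\ell^3\kappa).
\]
Since $a\le1/2$, we get $\lambda\le C\sqrt{1+\ell^3\kappa}\,\min\{G,\sigma\theta^a\}$. Also $\min\{1,d\ell/T\}\le C\min\{1,\ell^3\kappa\}$. Using $(1+z)\min\{1,z\}\le2z$ with $z=\ell^3\kappa$, we obtain
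\[
\frac BT=\lambda\sqrt{\ell\min\{1,d\ell/T\}}\le C\ell^2\sqrt\kappa\,\min\{G,\sigma\theta^a\}.
\]
With \eqref{eq:T} and \eqref{eq:general}, this proves \eqref{eq:main} and \eqref{eq:smooth}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:adaptive}}
In the Lipschitz case, the proof of \eqref{eq:general} works for every power of four $n$ satisfying \eqref{eq:n} and every $\lambda\ge\min\{G,64\sigma n^{-a}\}$.

Put $N'=\lfloor N/\ell^2\rfloor-1\ge N/(2\ell^2)$ and $\delta'=\delta N'/N$, so that $\ell=\log(16N'/\delta')$. Run Algorithm~\ref{alg:sgd} with parameters $N',\delta'$ for every pair
\[
n=4^J\le\min\{d,T/\ell\},\qquad\lambda=2^{-i}G,\quad0\le i\le\lceil\log_4N\rceil.
\]
Evaluate $F$ at each output and return the best one. There are at most $(\log_4N+2)^2\le\ell^2$ runs, so at most $N$ calls are made.

Let $n^\star,\lambda^\star$ be the choices of Theorem~\ref{thm:main} for the budget $N'$. One run, determined in advance by $p,\sigma,q$, has $n=n^\star$ and $\lambda^\star\le\lambda\le2\lambda^\star+G/\sqrt N$. By \eqref{eq:general}, with probability at least $1-\delta$, its error is at most twice the bound \eqref{eq:main} for $N'$, plus $256\sqrt\ell\,GR/\sqrt N$. Replacing $N$ by $N'$ multiplies each of $\kappa$ and $\theta$ by at most $2\ell^2$. It therefore multiplies $\Phi$ by at most $2\ell^2$, which proves the claim.\hfill$\square$

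\section{Proofs of the statistical lower bounds}\label{app:lower}
Let $c_0=10^{-5}$, $d\ge200$, and $1\le k\le d/2$. Draw independent standard Gaussian vectors $X_1,\ldots,X_k\in\R^d$, each conditioned on $\norm{X_i}\le2\sqrt d$. Their laws are admissible and have mean zero. Put
\[
S=\frac1{\sqrt k}\sum_{i=1}^kX_i.
\]
A good output will have to correlate with $S$. We show that this takes about $dk$ values or about $k$ informative gradients.

\subsection{The hidden direction}
Let $\Pi$ be the orthogonal projection onto the complement of the span of the differences $X_i-X_j$. For unconditioned Gaussians, $S$ is independent of these differences, so $\norm{\Pi S}^2\sim\chi^2_{d-k+1}$. By (F2), it is below $d/4$ with probability at most $(\sqrt e/2)^{d/4}\le1/8$. The conditioning event has probability at least $1-k(4e^{-3})^{d/2}\ge1/2$. Hence, for our vectors,
\begin{equation}\label{eq:signal}
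\Prob\{\norm{\Pi S}\ge\sqrt d/2\}\ge\frac34.
\end{equation}

Consider a procedure with two kinds of access to the $X_i$. A \emph{max query} at $y$ returns $\max_i(\ip{X_i}y,i)$ in lexicographic order. A \emph{disclosure} returns the whole vector $X_i$ for a chosen index $i$.

\begin{lemma}\label{lem:hidden}
Suppose a randomized procedure makes at most $N$ max queries and a random number $\nu\le N$ of disclosures, where
\[
N\log(8k)\le c_0dk,\qquad\E\nu\le6c_0k.
\]
If its output satisfies $\norm{\widehat u}\le1$, then $\Prob\{|\ip S{\widehat u}|\le\sqrt d/4\}\ge3/4$.
\end{lemma}
\begin{proof}
Include the random seed in the initial history. By Lemma~\ref{lem:max} and induction, the $X_i$ remain conditionally independent with admissible laws after every operation. A disclosure just replaces one factor by a point mass.

The posterior mean of $\sum_iX_i$ is a bounded martingale that starts at zero. Let $M$ be its final value. At a max query, its increment has conditional second moment at most $800\log(8k)$, by Lemma~\ref{lem:max}. At a disclosure of $X_i$, this moment is the trace of the posterior covariance of $X_i$, which is at most $d$ by Lemma~\ref{lem:slice}. The type of each operation is determined by the preceding history. Orthogonality of the increments gives
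\[
\E\norm M^2\le800N\log(8k)+d\,\E\nu\le806c_0dk.
\]
Given the final history, $\ip S{\widehat u}$ has mean $\ip M{\widehat u}/\sqrt k$. Its variance is at most one, by conditional independence and Lemma~\ref{lem:slice}. Therefore
\[
\E\ip S{\widehat u}^2\le806c_0d+1\le\frac d{64},
\]
and Markov's inequality completes the proof.
\end{proof}

\subsection{The oracle and the adversary}
For $\gamma>0$, define
\[
f_X(x)=\frac\gamma{2\sqrt d}\max_{1\le i\le k}\ip{X_i}x.
\]
This function is convex and $\gamma$-Lipschitz. At $y$, take the subgradient $h=\gamma X_i/(2\sqrt d)$, where $i$ is the largest maximizing index. Fix $\rho\in(0,1]$. Using a new independent coin, the latent gradient is $g=h/\rho$ with probability $\rho$, and $g=0$ otherwise. It has mean $h$, and
\[
\E\norm{g-h}^p=\norm h^p\bigl(1-\rho+\rho^{1-p}(1-\rho)^p\bigr)\le2\gamma^p\rho^{1-p}.
\]
The moment condition of Assumption~\ref{ass:oracle} thus holds if
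\begin{equation}\label{eq:moment}
\gamma\le\sigma\rho^a/2\qquad\text{or}\qquad\rho=1.
\end{equation}
The adversary replaces the first $q$ nonzero latent gradients by zero. This rule is causal.

A procedure as in Lemma~\ref{lem:hidden} can simulate any algorithm against this oracle, tossing the coins itself. Each call needs one max query. A gradient call also needs a disclosure if its coin succeeds after $q$ earlier successes. Hence $\nu\le(Z-q)_+$, where $Z\sim\operatorname{Binomial}(N,\rho)$ counts the successes among $N$ coins.

Suppose that
\begin{equation}\label{eq:conditions}
N\log(8k)\le c_0dk,\qquad N\rho\le c_0(k+q).
\end{equation}
If $q\le k$, then $\E\nu\le N\rho\le2c_0k$. If $q>k$, then $N\rho\le2c_0q$, and
\[
\E\nu\le\E\binom Z{q+1}\le\frac{(N\rho)^{q+1}}{(q+1)!}\le(2ec_0)^{q+1}\le6c_0.
\]
So Lemma~\ref{lem:hidden} applies whenever \eqref{eq:conditions} holds.

\subsection{Proof of Theorem~\ref{thm:lower}}
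Take $f=f_X$ and $x_1=0$, and let $r$ be the indicator of the ball of radius $R$ around zero. Its proximal map does not depend on $X$. Assume for now that $\gamma\le G$ and that \eqref{eq:moment} and \eqref{eq:conditions} hold.

The vector $X_i-S/\sqrt k$ lies in the span of the differences. Hence $\ip{X_i}{\Pi S}=\norm{\Pi S}^2/\sqrt k$ for every $i$. On the event in \eqref{eq:signal},
\[
F^\star\le f_X\Bigl(-\frac{R\,\Pi S}{\norm{\Pi S}}\Bigr)=-\frac{\gamma R\norm{\Pi S}}{2\sqrt{dk}}\le-\frac{\gamma R}{4\sqrt k}.
\]
An output outside the ball has infinite error, so we may assume $\norm{\widehat x}\le R$. A maximum is at least the average of its arguments. Lemma~\ref{lem:hidden} with $\widehat u=\widehat x/R$ thus gives, with probability at least $3/4$,
\[
F(\widehat x)\ge\frac{\gamma\ip S{\widehat x}}{2\sqrt{dk}}\ge-\frac{\gamma R}{8\sqrt k}.
\]
Combining the two events, we obtain
\begin{equation}\label{eq:gap}
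\Prob\Bigl\{F(\widehat x)-F^\star\ge\frac{\gamma R}{8\sqrt k}\Bigr\}\ge\frac12.
\end{equation}
This probability is an average over $X$, so \eqref{eq:gap} also holds for some fixed $X$.

For the first claim, let $u=1/\kappa=\max\{1,N/d\}$. Choose
\[
k=\lceil C_1u\log(eu)\rceil,\qquad\rho=\frac{c_0\theta}2,\qquad\gamma=\min\Bigl\{G,\frac{\sigma\rho^a}2\Bigr\},
\]
where the absolute constant $C_1\ge1$ satisfies $2+\log(16C_1)\le c_0C_1$. If $c$ is small enough, the hypothesis $1\le N\le cd^2/\log(ed)$ ensures $d\ge200$ and $k\le d/2$. Also $\rho\le1$, because $\theta\le3$. Since $k\le2C_1(eu)^2$ and $k\ge u$,
\begin{align*}
N\log(8k)&\le du\bigl(2+\log(16C_1)\bigr)\log(eu)\le c_0dk,\\
N\rho&=\frac{c_0}2\Bigl(\frac Nd+1+q\Bigr)\le c_0(k+q).
\end{align*}
Thus \eqref{eq:moment} and \eqref{eq:conditions} hold. As $a\le1/2$, we have $\gamma\ge\frac12\sqrt{c_0/2}\,\min\{G,\sigma\theta^a\}$. The threshold in \eqref{eq:gap} is therefore at least $c\,\Phi/\sqrt{\log(e/\kappa)}$.

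For the second claim, which is the classical noiseless bound, take $\rho=1$, $\gamma=G$, and $k=\lceil N/c_0\rceil$. If $N\le cd$ with $c$ small, then $d\ge200$, $k\le d/2$, and \eqref{eq:conditions} holds. The threshold in \eqref{eq:gap} is at least $cGR/\sqrt N$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:minimax}}
Theorem~\ref{thm:main} gives the upper bound. If $N\le cd$, the two claims of Theorem~\ref{thm:lower} give the two terms of the lower bound. Otherwise, $\kappa\ge cd/N$ and $G\le\sigma d^{1/2-a}$, so
\[
\Phi\ge R\sqrt{cd/N}\,\min\{G,\sigma d^{-a}\}\ge\sqrt c\,\frac{GR}{\sqrt N}.
\]
The first claim of Theorem~\ref{thm:lower} then suffices.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:smoothlower}}
Take $k=1$, so that $S=X_1$ and $\Pi=I_d$. Set
\[
\rho=\frac{c_0(q+1)}N,\qquad\gamma=\min\Bigl\{LR,\frac{\sigma\rho^a}2\Bigr\},\qquad
f(x)=\frac\gamma{2R}\norm x^2+f_X(x).
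\]
The function $f$ is convex and $L$-smooth. Its minimizer $x^\star=-RS/(2\sqrt d)$ lies within distance $R$ of $x_1=0$. Add the known vector $\gamma y/R$ to every latent and substituted gradient at $y$. This changes neither the noise moments nor the simulation. For $1\le N\le cd$ with $c$ small, we have $d\ge200$, and \eqref{eq:moment} and \eqref{eq:conditions} hold.

Let $\widehat u=\widehat x/\norm{\widehat x}$, with $\widehat u=0$ if $\widehat x=0$. By \eqref{eq:signal} and Lemma~\ref{lem:hidden}, with probability at least $1/2$ we have both $\norm S^2\ge d/4$ and $\ip S{\widehat u}^2\le d/16$. The distance from $x^\star$ to $\widehat x$ is at least its distance to the span of $\widehat u$. On this event,
\[
f(\widehat x)-f(x^\star)=\frac\gamma{2R}\norm{\widehat x-x^\star}^2
\ge\frac{\gamma R}{8d}\bigl(\norm S^2-\ip S{\widehat u}^2\bigr)\ge\frac{3\gamma R}{128}.
\]
Fixing a suitable $X_1$ and substituting the value of $\gamma$ proves the proposition.\hfill$\square$

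\end{document}
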